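# The Arithmetic Cost of Exact Inference on Average Slopes in Two-Way Heterogeneous Logit Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far bias correction can be taken for the average slope of a logit panel whose coefficients contain individual and time effects. Regressors and coefficients are bounded, the regressor of interest is integer-valued, and $T\le N$. With arbitrary predetermined regressors, a test whose null rejection probability is free of the fixed effects cannot detect alternatives closer than a constant times $1/\gcd(N,T)$. If $\gcd(N,T)=o(\sqrt{NT})$, power at the rate $(NT)^{-1/2}$ is already lost when the size distortion is $\exp\{-R(T+\log N)\}$ with $R\to\infty$. Both orders are attained in static models with sufficiently varied integer regressors and $T\ge C\log N$. In these models, when $N/T$ has a finite limit, we also obtain the efficiency of the best fixed-effect-free moment function. For a coin-flip regressor and zero coefficients, it tends to 55% if $N=T$, to 11% if $N=2T$, and to zero if $N=T+1$. A bias of order $e^{-cT}$, by contrast, is compatible with full efficiency.

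**Keywords:** incidental parameter problem; bias correction; conditional likelihood; similar tests

**JEL Classification:** C12, C23, C25

## 1 Introduction

There are two standard responses to the incidental parameter problem. One estimates the fixed effects and corrects the resulting bias. The other eliminates them exactly, as the conditional logit likelihood does. For a common slope in a logit panel, exact elimination is available and is usually preferred.

Leng, Mao and Sun (2023), henceforth LMS, consider nonlinear panels in which each coefficient has the form $\theta+\alpha_i+\gamma_t$, with effects that sum to zero. Their corrected likelihood gives asymptotically valid inference on the average coefficient $\theta$ at the rate $(NT)^{-1/2}$ when $N$ and $T$ grow proportionally. They close by asking for higher-order corrections, and for a counterpart of the known exact solutions for the logit model.

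We establish limits to both extensions. To illustrate, take a static logit model with an intercept and a binary regressor. If $N=T$, there is a test of the average slope that has exactly its nominal size, whatever the fixed effects, and that has power at the parametric rate. If one individual is added, every exact test has power equal to its size. The general rate lies between these cases and is set by the greatest common divisor of $N$ and $T$.

*Literature Review.* First-order corrections were developed by Hahn and Newey (2004), Arellano and Hahn (2016) and Fernández-Val and Weidner (2016), among others. Bonhomme, Jochmans and Weidner (2024) obtain orthogonality to any fixed order. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias for average effects in models with individual effects. These are constructions, and they do not say how much precision a still smaller bias must cost.

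Exact elimination goes back to Rasch (1960) and Chamberlain (1980). It has been extended to two-way effects (Charbonneau, 2017), to moment conditions (Bonhomme, 2012), to general effect structures (Dano, Honoré and Weidner, 2025), and to feedback (Bonhomme, Dano and Graham, 2025). Hahn (1997) shows that conditional logit is semiparametrically efficient for a common slope.

Two contributions are closest to ours in method. Linnik (1968) studies similar tests through the complex-analytic structure of power functions. McCormack (2025, Theorem 3) shows that a linear hypothesis on multinomial log-odds admits a nontrivial unbiased test, for some sample size, only if it can be written with rational coefficients. The weights $1/N$ and $1/T$ in our hypothesis are always rational. The issue here is how much information survives when their denominators, and the number of nuisance parameters, grow with the sample.

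*This paper.* Theorem 1 is a finite-sample lower bound on the trade-off between null bias and sensitivity to the average slope. It covers dynamic models with an integer-valued regressor of interest. Theorem 2 constructs tests for static integer designs that attain the exact rate $1/\gcd(N,T)$, and tests with parametric power and size distortion $e^{-cT}$. Theorem 3 gives the sharp efficiency constant for these designs under proportional asymptotics. To our knowledge, these rates and this constant are new.

Section 2 sets out the model, Section 3 states the results, and Section 4 evaluates the constant. Section 5 concludes. Proofs are in the appendix.

*Notation.* We write $g=\gcd(N,T)$, $L=NT/g$, $\Lambda(x)=(1+e^{-x})^{-1}$ and $\mathrm i=\sqrt{-1}$. The first unit vector of $\mathbb R^K$ is $e_1$, and $\phi$ is the standard normal density. Positive constants $c$ and $C$ may change between occurrences. They depend only on the fixed quantities in the relevant assumptions and statements, never on $N$ or $T$.

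## 2 Exact Elimination in Heterogeneous Parameter Models

### 2.1 Model and Null Bias

Given all earlier observations and the current regressors, the binary outcomes of period $t$ are independent, with

$$
\mathbb P(Y_{it}=1\mid\cdot)=\Lambda(X_{it}'\eta_{it}),\qquad \eta_{it}=\theta+\alpha_i+\gamma_t\in\mathbb R^K. \tag{2.1}
$$

The law of the current regressors given the past is arbitrary and is held fixed as $\eta$ varies. Lagged outcomes are allowed.

Let $\mathcal A$ be the linear space of such additive arrays, and let $\|\eta\|$ be the largest absolute entry. The target is

$$
\beta(\eta)=\frac1{NT}\sum_{i,t}\eta_{it,1},
$$

which is the first component of $\theta$ under the normalization of LMS. The parameter space is $\{\eta\in\mathcal A:\|\eta\|\le M\}$. We fix a reference point $\eta^0$, with expectation $\mathbb E_0$, and put $\beta_0=\beta(\eta^0)$ and $p_{it}=1-q_{it}=\Lambda(X_{it}'\eta^0_{it})$.

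The *null bias* of a statistic $m$ is

$$
b(m)=\sup\{|\mathbb E_\eta m|:\ \|\eta\|\le M,\ \beta(\eta)=\beta_0\}.
$$

A moment function is *exact* if $b(m)=0$. For a possibly randomized test $\varphi$ of nominal level $\alpha\in(0,1)$, the *size distortion* is $b(\varphi-\alpha)$. The test is *similar* if this is zero.

### 2.2 Conditional Likelihood

Suppose for now that the regressors are nonrandom integer vectors. Regard the individuals and the periods as distinct vertices of a set $\mathcal V$, with unit vectors $\mathbf 1_u$, and define

$$
a_{it}=(\mathbf 1_i-\mathbf 1_t)\otimes X_{it},\qquad S=\sum_{i,t}a_{it}Y_{it}.
$$

Every $\eta\in\mathcal A$ can be written as $\eta_{it}=\vartheta_i-\vartheta_t$. The model is then an exponential family with statistic $S$ and natural parameter $\vartheta$.

Let $v$ be the integer vector with blocks $v_i=(T/g)e_1$ and $v_t=-(N/g)e_1$. Then

$$
\vartheta'v=L\,\beta(\eta). \tag{2.2}
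$$

Hence the law of $S$ given its class $[S]=S+\mathbb Zv$ depends only on $\beta$. This is the conditional likelihood for the average slope.

Adjacent points of a class differ by $L$ in the total $\sum X_{it,1}Y_{it}$, whose standard deviation is at most of order $\sqrt{NT}$. The conditional law is therefore coarse unless $g$ is of order $\sqrt{NT}$. If $g=1$ and $X_{it,1}$ is binary and not identically one, the total cannot move by $L=NT$. Each class then has at most one attainable point, and by completeness every similar test has constant power.

Dynamic models need not have such a sufficient statistic, but the obstruction persists. Adding $2\pi\mathrm i$ to an individual or time effect on an integer regressor leaves the likelihood unchanged. It moves $\beta$ by $2\pi\mathrm i/N$ or $2\pi\mathrm i/T$. The mean of an exact moment function therefore has complex zeros at spacing $2\pi/L$, and closely spaced zeros keep it small at nearby real values.

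## 3 Lower Bound and Asymptotic Theory

**Assumption 1.**

(i) $2\le T\le N$.

(ii) $|X_{it}|_1\le B$ for some $B\ge1$, and $X_{it,1}$ is integer-valued.

(iii) $\|\eta^0\|\le M-r$ for some $r>0$.

Part (i) fixes notation; if $N<T$, their roles are interchanged. Part (ii) covers treatment indicators, lagged outcomes and bounded counts such as the number of children. The other regressors may be continuous.

**Theorem 1.** *Let Assumption 1 hold, and let $\nu\in\mathcal A$ satisfy $\beta(\nu)=1$ and $\|\nu\|\le V$. For $1\le R\le N/g$, put*

$$
\rho=\sqrt{\frac{R}{NT}}+\frac RN .
$$

*If $\mathbb E_0m^2\le1$ and $b(m)\le\exp\{-CR(T+\log N)\}$, then*

$$
|\mathbb E_{\eta^0+\delta\nu}\,m|\le C\exp(-cNT\rho^2)\qquad\text{for all }|\delta|\le c\rho .
$$

The choice $\nu_{it}=e_1$ shifts only the common slope. The statistic may depend on $\eta^0$ and on the law of the regressors.

**Corollary 1.** *Under Assumption 1 and with $\nu$ as above, consider the power of a test $\varphi$ at $\eta^0+\delta\nu$.*

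*(i) If $\varphi$ is similar, its power is within $C\exp(-cNT/g^2)$ of $\alpha$ for $|\delta|\le c/g$. Moreover, for each $\alpha'>\alpha$ there is a constant $c'>0$ such that its power is below $\alpha'$ for $|\delta|\le c'/g$.*

*(ii) If $NT/g^2\to\infty$ and $-\log b(\varphi-\alpha)/(T+\log N)\to\infty$, its power tends to $\alpha$ whenever $\delta=O((NT)^{-1/2})$.*

Both statements allow $T$ to be fixed. Since $g\le T$, a similar test cannot detect alternatives of smaller order than $1/T$, which is the order of the usual uncorrected bias.

For the converse we use a static model.

**Assumption 2.** The $X_{it}$ are nonrandom elements of $\mathbb Z^K$. There are a fixed finite set $\mathcal X$ that generates the group $\mathbb Z^K$ and a constant $c_0>0$ such that, for each $x\in\mathcal X$:

(i) any two individuals both have regressor value $x$ in at least $c_0T$ periods;

(ii) any two periods both have regressor value $x$ for at least $c_0N$ individuals.

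For example, let $X_{it}=(D_{it},1)'$, where the $D_{it}$ are independent binary variables with probabilities bounded away from zero and one. By Hoeffding's inequality, the realized design satisfies Assumption 2 with probability tending to one if $T/\log N\to\infty$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $T\ge C\log N$. There are tests $\varphi_1$ and $\varphi_2$, not depending on the fixed effects, such that the following hold for all $A\ge1$ and $\|\eta\|\le M$.*

*(i) $\varphi_1$ is similar, and $\mathbb E_\eta\varphi_1\ge1-C/A^2$ if $\beta(\eta)-\beta_0\ge A/g$.*

*(ii) $\varphi_2$ has size distortion at most $e^{-cT}$, and $\mathbb E_\eta\varphi_2\ge1-C/A^2$ if $\beta(\eta)-\beta_0\ge A/\sqrt{NT}$.*

In this model, the detection rate of similar tests is thus exactly $1/g$. When $g=o(\sqrt{NT})$, the smallest size distortion compatible with parametric power has logarithm of order $-T$.

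We turn to constants. The efficient information for $\beta$ is

$$
\mathcal I=\min\Big\{\sum_{i,t}p_{it}q_{it}(X_{it}'d_{it})^2:\ d\in\mathcal A,\ \beta(d)=1\Big\}.
$$

Its inverse is the variance that the limit theory of LMS assigns to their corrected estimator of $\beta$. Let $\nu^*$ be the minimizer, and define

$$
Z=\mathcal I^{-1/2}\sum_{i,t}(Y_{it}-p_{it})X_{it}'\nu^*_{it},\qquad h=\frac{L}{\sqrt{\mathcal I}},\qquad \operatorname{eff}(m)=\frac{(\mathbb E_0mZ)^2}{\mathbb E_0m^2},
$$

with $\operatorname{eff}(0)=0$. For exact $m$, this is the Godambe information of $m$ relative to $\mathcal I$. Finally, for a standard normal variable $\mathcal Z$ and $\phi_h(z)=\sum_{k\in\mathbb Z}\phi(z+kh)$, put

$$
\mathcal E(h)=\mathbb E\operatorname{Var}(\mathcal Z\mid\mathcal Z\bmod h)=1-\int_0^h\frac{\phi_h'(z)^2}{\phi_h(z)}\,dz. \tag{3.1}
$$

This function is continuous, lies strictly between zero and one, and tends to zero as $h\to\infty$.

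**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $N,T\to\infty$ with $N/T\to\kappa<\infty$.*

*(i) The score of the conditional likelihood has the largest efficiency among exact moment functions. That efficiency is $\mathcal E(h)+o(1)$.*

*(ii) If $\mathbb E_0m^2=1$ and $-\log b(m)/T\to\infty$, then $\operatorname{eff}(m)\le\mathcal E(h)+o(1)$.*

*(iii) There is an estimator $\widetilde\beta$, not depending on $\eta^0$, such that eventually*

$$
\sup_{\|\eta\|\le M}|\mathbb E_\eta\widetilde\beta-\beta(\eta)|\le e^{-cT},\qquad\text{and}\qquad\mathbb E_0\{\sqrt{\mathcal I}(\widetilde\beta-\beta_0)-Z\}^2\to0 .
$$

The bias of an efficient estimator can therefore be made exponentially small. Removing the remainder costs a fraction $1-\mathcal E(h)$ of the information. Since $h$ is of order $\sqrt{NT}/g$, this fraction is bounded away from zero, and it tends to one when $g=o(\sqrt{NT})$.

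**Remark 1 (scope).** The bounds concern deviations from the nominal level in both directions. Conservative tests are not restricted: $\varphi_2/(1+e^{-cT}/\alpha)$ has level $\alpha$ and parametric power. Unbiased tests are restricted, because they are similar.

**Remark 2 (trimming).** Discarding an individual can turn a coprime pair $(N,T)$ into a square panel, but it changes the estimand. The change is of order $1/N$, which is the order of the standard error.

## 4 Numerical Illustration

Let $X_{it}=(D_{it},1)'$ with independent fair coin flips $D_{it}$, and let $\eta^0=0$. The direction $d_{it}=(1,-1/2)'$ gives $\mathcal I\le NT/16$.

Conversely, each row and column of $D$ has a share $1/2+o(1)$ of ones, uniformly and with probability tending to one. Because $\nu^*$ is bounded (Lemma A.2), $\sum(D_{it}-\tfrac12)X_{it}'\nu^*_{it}=NT/4+o(NT)$. The Cauchy–Schwarz inequality then gives $\mathcal I\sim NT/16$, so that $h\sim4\sqrt{NT}/g$. Table 1 evaluates (3.1).

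**Table 1. Limiting efficiency of the best exact moment function**

| Panel shape | Limit of $h$ | Efficiency |
|---|---|---|
| $N=T$ | $4$ | 0.55 |
| $N=2T$ | $4\sqrt2$ | 0.11 |
| $N=3T/2$ | $4\sqrt6$ | below $10^{-4}$ |
| $N=T+1$ | $\infty$ | 0 |

The estimator in Theorem 3(iii) has limiting efficiency one in every row.

## 5 Final Remarks

For the static designs above, bias correction can be carried to exponential order at no first-order cost, while exact elimination always loses information. The lower bound applies equally to dynamic models.

Three questions remain open. We have not shown that the bounds are attained in dynamic models. We have not matched Theorem 1 for distortions between the exponential threshold and zero. Finally, our arguments use both the logistic link and an integer-valued regressor, so they do not cover probit models or the slope of a continuous regressor.

## Appendix

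### A Technical Details

Assumptions 1 and 2 hold throughout this section, and $T\ge C$.

#### A.1 Switches

A *cell* is a pair $(i,t)$. Call $a\in\mathbb Z^{\mathcal V\times K}$ *short* if its blocks sum to zero and $|a|_1\le4B$. Its *support* is the set of vertices with a nonzero block.

A *switch* for $a$ is an array $\xi\in\{-1,0,1\}^{NT}$ with $\sum\xi_{it}a_{it}=a$. These are versions of the differencing vectors of Dano, Honoré and Weidner (2025). A switch is *up* if $Y_{it}=1$ where $\xi_{it}=1$ and $Y_{it}=0$ where $\xi_{it}=-1$. It is *down* in the opposite configuration, and *active* in either case. Then

$$
\mathbb P_\eta(\text{up})/\mathbb P_\eta(\text{down})=e^{\vartheta'a}. \tag{A.1}
$$

Write $n_u=T$ for an individual $u$ and $n_u=N$ for a period $u$.

**Lemma A.1.** *There is $c_1>0$ with the following property. Take a list of nonzero short vectors, possibly with repetitions, in which each vertex $u$ lies in at most $c_1n_u$ supports. Then the vectors have switches that use pairwise disjoint sets of at most $C$ cells.*

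*Proof.* Each vector is a sum of at most $C$ terms $(\mathbf 1_u-\mathbf 1_{u'})\otimes x$, with $x\in\mathcal X$ and $u\ne u'$ in its support. Join $i$ and $t$ by an $x$-edge if $X_{it}=x$. A path of $x$-edges from $u$ to $u'$, with alternating signs, is a switch for such a term. It suffices to choose edge-disjoint paths of length two or three for all terms.

There are at most $Cc_1NT$ terms, and $u$ is an endpoint of at most $Cc_1n_u$. Choose the paths one at a time. Call $u$ *full* once $c_0n_u/8$ of its cells are used, and never take a full vertex as an interior vertex. For small $c_1$, no vertex $u$ ever has more than $c_0n_u/4$ used cells. Counting used cells also shows that at most a fraction $c_0/4$ of either side is full.

Two vertices $u,u'$ on the same side have at least $c_0n_u$ common $x$-neighbours. At most $3c_0n_u/4$ of these are full or are joined to $u$ or $u'$ by a used cell, so a path of length two is available. For opposite sides, first step from $u$ along an unused $x$-edge to a vertex other than $u'$ that is not full. Then join that vertex to $u'$ in the same way. ∎

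#### A.2 A binomial representation

Give the cell $(i,t)$ a weight equal to the length of $[\frac{i-1}N,\frac iN]\cap[\frac{t-1}T,\frac tT]$. List the cells with positive weight as $(i_j,t_j)$, with weights $w_j$, for $j\le J\le2N$. Put $a^{(j)}=(\mathbf 1_{i_j}-\mathbf 1_{t_j})\otimes e_1$ and $\beta_j=\eta_{i_jt_j,1}$. Then

$$
w_j\le\frac1N,\quad Lw_j\in\mathbb Z,\quad\sum_jw_j=1,\quad\sum_jw_j\beta_j=\beta(\eta),\quad\sum_jLw_ja^{(j)}=v. \tag{A.2}
$$

An individual occurs in at most two of these cells, and a period in at most $3N/T$. Lemma A.1 therefore gives each $a^{(j)}$ a collection of $\lfloor cT\rfloor$ switches, all disjoint. We fix these collections.

The switches are independent, and each is active with probability at least $c$. By (A.1), an active switch in collection $j$ is up with probability $\Lambda(\beta_j)$.

Let $H_k=\sum_{l\le k}1/l$, with $H_0=0$. If $W$ is binomial $(n,p)$, then

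$$
\mathbb EH_W=\int_0^1\frac{1-(1-p+px)^n}{1-x}\,dx=\sum_{k\le n}\frac{1-(1-p)^k}{k}.
$$

Consequently, for $p$ bounded away from zero and one,

$$
\mathbb E(H_W-H_{n-W})=\log\frac p{1-p}+O(e^{-cn}). \tag{A.3}
$$

#### A.3 The efficient direction

**Lemma A.2.** *We have $cNT\le\mathcal I\le CNT$ and $\|\nu^*\|\le C$. Moreover, $\operatorname{Cov}_0(Z,S)=v/h$.*

*Proof.* For $d_{it}=\vartheta_i-\vartheta_t$, put $Q_i=\sum_t(X_{it}'d_{it})^2$ and fix $x\in\mathcal X$. Assumption 2(i) gives

$$
\{x'(\vartheta_i-\vartheta_j)\}^2\le2(Q_i+Q_j)/(c_0T).
$$

If $X_{jt}=x$, then $x'd_{it}=x'(\vartheta_i-\vartheta_j)+X_{jt}'d_{jt}$. Square this identity, average over the at least $c_0N$ such $j$, and sum over $(i,t)$. Since $\mathcal X$ spans $\mathbb R^K$, we obtain $\sum|d_{it}|^2\le C\sum_iQ_i$. Thus $\mathcal I\ge cNT$. Taking $d_{it}=e_1$ gives $\mathcal I\le CNT$, and hence $\sum|\nu^*_{it}|^2\le CNT$.

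The first-order condition for $\nu^*$ is

$$
\sum p_{it}q_{it}(X_{it}'\nu^*_{it})(X_{it}'d_{it})=\mathcal I\,\beta(d)\qquad(d\in\mathcal A).
$$

Together with (2.2), this gives the covariance formula.

Write $\nu^*_{it}=r_i+s_t$ with $\sum_ts_t=0$. Both components have bounded mean square. The first-order condition for row $i$ is $\sum_tp_{it}q_{it}X_{it}X_{it}'(r_i+s_t)=\mathcal Ie_1/N$. The matrix multiplying $r_i$ has smallest eigenvalue at least $cT$, so $|r_i|\le C$. The same argument bounds $s_t$. ∎

### B Proofs

#### B.1 The lower bound

For a complex array $d$, define

$$
\mathcal L(d)=\prod_{i,t}f_{it}(X_{it}'d_{it}),\qquad f_{it}(u)=\frac{e^{Y_{it}u}}{q_{it}+p_{it}e^u}.
$$

For real $d\in\mathcal A$, this is the likelihood ratio of $\eta^0+d$ to $\eta^0$. Given the past and the current regressors, and for $|u|\le1/2$,

$$
\mathbb E_0[|f_{it}(u)|^2\mid\cdot]=1+p_{it}q_{it}\frac{|e^u-1|^2}{|q_{it}+p_{it}e^u|^2}\le e^{4|u|^2}. \tag{B.1}
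$$

Let $\mathbb E_0m^2\le1$ and $G(z)=\mathbb E_0[m\mathcal L(z\nu)]$. Successive conditioning and the Cauchy–Schwarz inequality show that $G$ is holomorphic for $|z|\le1/(2BV)$, with

$$
|G(z)|\le\exp(2B^2V^2NT|z|^2). \tag{B.2}
$$

We use the following form of the two-constants theorem (Ransford, 1995, Section 4.3). Let $\Omega$ be a bounded plane domain containing a point $z$ and a nondegenerate closed segment $E$. There is $\omega_0\in(0,1]$ such that every bounded holomorphic $F$ on $\Omega$ satisfies $|F(z)|\le(\sup_E|F|)^{\omega_0}(\sup_\Omega|F|)^{1-\omega_0}$.

**Lemma B.1.** *Let Assumption 1 hold and $b(m)\le1$. Let $k,l$ be integers with $|k|\le N$ and $|l|\le T$, and put $y=k/N-l/T$. If $|y|\le c$, then*

$$
|G(2\pi\mathrm iy)|\le b(m)^{\omega_0}\exp\{C(|k|T+|l|N)\},
$$

*where $\omega_0>0$ is a constant.*

*Proof.* Put $s=|k|T+|l|N$ and

$$
\zeta_{it}=\big(\operatorname{sgn}(k)1\{i\le|k|\}-\operatorname{sgn}(l)1\{t\le|l|\}\big)e_1,\qquad d=2\pi(y\nu-\zeta).
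$$

Then $\beta(d)=0$ and $\|d\|\le C$. The function $F(z)=\mathbb E_0[m\mathcal L(zd)]$ is therefore bounded by $b(m)$ on a fixed real segment containing zero. Each $f_{it}$ has period $2\pi\mathrm i$ and $X_{it}'\zeta_{it}$ is an integer, so $\mathcal L(\mathrm id)=\mathcal L(2\pi\mathrm iy\nu)$.

It remains to continue $F$ from $0$ to $\mathrm i$ while avoiding the poles. Let $\Gamma$ be the polygonal path through $0$, $x_0$, $x_0+\mathrm i$ and $\mathrm i$, where $x_0=BM+1$. For an integer $j$ with $|j|\le2B$, the quantity $q_{it}+p_{it}e^{2\pi jz}$ does not vanish on $\Gamma$. It is positive on the horizontal sides, and everywhere if $j=0$. On the vertical side with $j\ne0$, its two terms have different moduli, because $|\log(p_{it}/q_{it})|\le BM$.

Each $X_{it}'d_{it}$ is within $C|y|$ of such a value $2\pi j$. By compactness, if $|y|\le c$, all factors of $\mathcal L(zd)$ are holomorphic and bounded by $C$ on a fixed connected neighbourhood $\Omega$ of $\Gamma$.

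Use this bound for the at most $s$ cells with $\zeta_{it}\neq0$, and use (B.1) for the others. Since $NTy^2\le s$, we get $|F|\le e^{Cs}$ on $\Omega$. The two-constants theorem at $z=\mathrm i$ finishes the proof. ∎

**Proof of Theorem 1.** Fix a small constant $\varepsilon\in(0,1/10)$, and note that $\rho\le2$. If $\varepsilon R<1$, then $NT\rho^2\le C$ and (B.2) gives the claim. Suppose that $\varepsilon R\ge1$.

For each integer $l$ with $0\le l\le RT/(2N)$, take the $\lfloor\varepsilon R\rfloor$ smallest integers $k\ge lN/T$. These pairs satisfy

$$
0\le k<R,\qquad kT+lN\le2RT,\qquad0\le k/N-l/T\le\varepsilon R/N.
$$

The values $k/N-l/T$ are distinct. Indeed, if two of them coincide, then $N/g$ divides the difference of the two values of $k$, which is smaller than $R\le N/g$. Their number $n$ satisfies

$$
\varepsilon NT\rho^2/12\le n\le2RT.
$$

Let $z_1,\dots,z_n$ be these values multiplied by $2\pi\mathrm i$, and put $\rho_1=20\pi\varepsilon\rho$. Then $|z_j|\le\rho_1/10$. For small $\varepsilon$, (B.2) gives $|G|\le e^{n/2}$ on the disc of radius $\rho_1$.

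Let $P$ be the polynomial of degree less than $n$ that interpolates $G$ at the $z_j$. For $|z|\le\rho_1/10$, Hermite's formula gives

$$
|G(z)-P(z)|=\left|\frac1{2\pi\mathrm i}\oint_{|w|=\rho_1}\prod_j\frac{z-z_j}{w-z_j}\,\frac{G(w)}{w-z}\,dw\right|\le\frac{10}9\Big(\frac29\Big)^ne^{n/2}\le2e^{-n}.
$$

The nodes lie on a line and are at least $2\pi/(NT)$ apart. Lagrange's formula therefore gives

$$
|P(z)|\le\max_j|G(z_j)|\,\frac{(4\varepsilon\rho NT)^{n-1}}{(n-1)!}.
$$

If $RT\ge N$, then $\rho\le2R/N$ and the last factor is at most $e^{2RT}$. If $RT<N$, then $n\le R$ and the factor is at most $N^{2R}$. By Lemma B.1,

$$
|P(z)|\le b(m)^{\omega_0}e^{CR(T+\log N)}.
$$

This is at most $e^{-2RT}\le e^{-n}$ if the constant in the hypothesis is large enough. In both cases we conclude that

$$
|G(z)|\le C\exp(-cNT\rho^2)\qquad\text{for complex }|z|\le c\rho. \tag{B.3}
$$

Taking $z=\delta$ proves the theorem. ∎

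**Proof of Corollary 1.** Take $m=\varphi-\alpha$.

For (i), choose $R=N/g$, so that $\rho\ge1/g$. This gives the first claim, and the second when $NT/g^2$ exceeds a large constant. Otherwise $1/g\le C/\sqrt{NT}$, and the second claim follows from (B.1) and the bound $|G(\delta)|\le\{\mathbb E_0\mathcal L(\delta\nu)^2-1\}^{1/2}$.

For (ii), $N/g\to\infty$, so Theorem 1 applies with some sequence $R\to\infty$. Then $NT\rho^2\ge R\to\infty$. ∎

#### B.2 The tests

**Proof of Theorem 2.** Use the collections of Section A.2. For a suitable $n=\lceil cT\rceil$, each contains at least $n$ active switches, except with probability $2Ne^{-cT}$. In the exceptional case we reject with probability $\alpha$.

Otherwise, let $W_j$ count the up switches among the first $n$ active ones. Given which switches are active, the $W_j$ are independent binomial $(n,\Lambda(\beta_j))$ variables. We work under this conditional law.

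*Construction.* Choose $\varepsilon>0$ with $\Lambda(\pm M)\in[4\varepsilon,1-4\varepsilon]$, and put $I=[\varepsilon n,(1-\varepsilon)n]$. Set $\sigma_j=\lambda w_j$, where $\lambda=L$ for $\varphi_1$ and $\lambda=\sqrt{NT}$ for $\varphi_2$.

We may assume that $\sigma_j\le\varepsilon n/2$. For $\varphi_2$, we have $\sigma_j\le1$. For $\varphi_1$, we have $\sigma_j\le T/g$, which suffices unless $g\le C$. In that case $A\le2MC$ for every admissible alternative, and the constant test satisfies (i).

Define $\Xi(x)=\log\binom nx$ through the gamma function. It is holomorphic on the strip $\varepsilon n/4\le\operatorname{Re}x\le(1-\varepsilon/4)n$, where $|\Xi''|\le C/n$. At integers, $-\Xi'(x)=H_x-H_{n-x}$. For $s\in I^J$, put

$$
\Upsilon(s)=\sum_j\{\Xi(s_j-\sigma_j)-\Xi(s_j)\}-\lambda\beta_0,\qquad\psi(s)=(1-\alpha)\Lambda(\Upsilon(s)+\log\alpha).
$$

Set both $\psi$ and $\psi e^{-\Upsilon}$ to zero outside $I^J$. The test, which adapts the acceptance rule of Barker (1965), is

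$$
\varphi=\alpha+\psi(W)-\psi(W+\sigma)e^{-\Upsilon(W+\sigma)}.
$$

It takes values in $[0,1]$, because $\psi\le1-\alpha$ and $\psi e^{-\Upsilon}\le\alpha$.

*Size.* Let $f(s)=\prod_jf_j(s_j)$ be the mass function of $W$, extended by means of $\Xi$. Under the null, (A.2) gives $f(s-\sigma)=f(s)e^{\Upsilon(s)}$. Hence

$$
\mathbb E\varphi-\alpha=\sum_{s\in\mathbb Z^J}\psi(s)f(s)-\sum_{s\in\sigma+\mathbb Z^J}\psi(s)f(s). \tag{B.4}
$$

For $\varphi_1$, the vector $\sigma$ is integral and (B.4) vanishes.

For $\varphi_2$, we use the classical contour estimate for the trapezoidal rule (Trefethen and Weideman, 2014). Fix all coordinates but $s_j$ in $I$, and let $F$ be the analytic extension of $\psi f_j$ as a function of $s_j$. Let $x$ be within one of $I$, and let $|y|\le\varepsilon'n$ for a small constant $\varepsilon'$.

At $x+\mathrm iy$, the bound on $\Xi''$ shows that the argument of $\Lambda$ has imaginary part at most $\pi/2$ in modulus, so $|\Lambda|\le1$. It also shows that

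$$
|F(x+\mathrm iy)|\le f_j(x)e^{Cy^2/n}\le f_j(x)e^{\pi|y|}.
$$

Since $|(\log f_j)'|\le C$, comparison with the nearest integer gives $f_j\le C$ on this range. It likewise gives $f_j\le Ce^{-cn}$ within one of the endpoints of $I$.

For $\tau\in\mathbb R$, let $x_1,x_2\in\tau+\frac12+\mathbb Z$ be nearest to those endpoints. Let $\Gamma_\pm$ be the rectangular paths from $x_1$ to $x_2$ at heights $\pm\varepsilon'n$. The residue theorem gives

$$
\sum_{x\in(\tau+\mathbb Z)\cap[x_1,x_2]}F(x)-\int_{x_1}^{x_2}F=\sum_\pm\int_{\Gamma_\pm}\frac{F(z)\,dz}{e^{\mp2\pi\mathrm i(z-\tau)}-1}.
$$

On these paths the kernels have modulus at most $2e^{-2\pi|\operatorname{Im}z|}$, so the right side is $O(e^{-cn})$. The sum of $F$ over $(\tau+\mathbb Z)\cap I$ therefore depends on $\tau$ only through a term $O(e^{-cn})$.

The same argument applies to $f_j$ alone, so its sums over these sets are at most $1+Ce^{-cn}$. Changing the grid in (B.4) one coordinate at a time bounds it by $CJe^{-cn}(1+Ce^{-cn})^J$. This is at most $e^{-cT}$ when $T\ge C\log N$.

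*Power.* Let $\bar\beta=\sum_jw_j(H_{W_j}-H_{n-W_j})$. The function $H_x-H_{n-x}$ is bounded by $H_n$ and is $C/n$-Lipschitz on $I$, so each of these differences has variance at most $C/n$. With (A.2) and (A.3), this gives $\mathbb E\{\bar\beta-\beta(\eta)\}^2\le C/(NT)$.

Except with probability $CNe^{-cT}$, all $W_j$ lie in $[2\varepsilon n,(1-2\varepsilon)n]$. On this event, Taylor's theorem shows that both $\Upsilon(W)$ and $\Upsilon(W+\sigma)$ equal

$$
\lambda(\bar\beta-\beta_0)+O(\lambda^2/(NT)).
$$

Moreover, $1-\varphi\le\alpha^{-1}e^{-\Upsilon(W)}+e^{-\Upsilon(W+\sigma)}$ on this event.

Suppose that $\beta(\eta)-\beta_0\ge A\lambda/(NT)$, and recall that $\lambda^2\ge NT$. For large $A$, Chebyshev's inequality shows that both values of $\Upsilon$ exceed $A/4$, except with further probability $C/A^2$. The remaining exceptional probabilities are at most $C/(NT)\le C/A^2$, because $A\le2M\sqrt{NT}$. For bounded $A$ the claim is trivial. Since $L/(NT)=1/g$, both parts follow. ∎

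#### B.3 The efficiency constant

In this section $N/T\to\kappa$. The main step compares an integer shift of $S$ with an exponential tilt of its law. For degree sequences of graphs, related information comes from enumeration formulas (Barvinok and Hartigan, 2013; Isaev and McKay, 2018). We give a direct argument, which extracts fair coins as in McDonald (1979).

Index the cells by $\ell$. In Lemmas B.2 and B.3, their success probabilities $p_\ell$ are arbitrary numbers bounded away from zero and one. We also allow *auxiliary* independent Bernoulli cells, with any probabilities in $(0,1)$. Each is attached to some pair $(i,t)$ and has $a_\ell=\pm(\mathbf 1_i-\mathbf 1_t)\otimes e_1$.

Put $S=\sum_\ell a_\ell Y_\ell$. For a function $\psi$ with $|\psi|\le1$, define

$$
f(x)=\mathbb E\psi(x+S),\qquad\Delta_af(x)=f(x+a)-f(x).
$$

**Lemma B.2.** *The following hold for short vectors, uniformly in $x$ and $\psi$. They remain true if a bounded number of cells is deleted from $S$.*

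*(i) $|\Delta_a\Delta_{a'}\Delta_{a''}f(x)|\le CN^{-3/2}$.*

*(ii) If the unions of the supports of $a_k$ and $a_k'$ are disjoint for different $k$, then $\sum_k|\Delta_{a_k}\Delta_{a_k'}f(x)|\le CN^{-1/2}$.*

*Proof.* Zero vectors can be ignored. Deleting boundedly many cells preserves the counts in Assumption 2 with $c_0/2$ in place of $c_0$. Lemma A.1 gives each vector in the statement $\lfloor cN\rfloor$ switches, all disjoint.

The law of the outcomes on a switch is a mixture that gives weight at least $c$ to a fair choice between up and down. Except with probability $CNe^{-cN}$, each vector has at least $n=\lceil c'N\rceil$ switches in this fair component. Condition on the mixture labels, and on all outcomes except the first $n$ fair choices for each vector. Then $S$ is a constant plus the sum of the listed vectors, multiplied by independent binomial $(n,1/2)$ variables.

For such a variable $W$, let $\varkappa(W)$ be $W/(n+1-W)$ minus its mean. Its variance is at most $C/n$. The signed measure $\operatorname{law}(W+1)-\operatorname{law}(W)$ differs from $\varkappa\cdot\operatorname{law}(W)$ by at most $2^{1-n}$ in total variation norm. Up to exponentially small errors, each difference operator therefore inserts a factor $\varkappa$ into the conditional expectation.

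Three independent factors give (i). For (ii), attach the appropriate sign to each term. The sum is then bounded by $\mathbb E|\sum_k\pm\varkappa(W_k)\varkappa(W_k')|$, up to an exponentially small error. The summands are orthogonal and there are at most $2N$ of them, so this is at most $C\sqrt N/n$. ∎

For a set $\mathcal C$ of cells, put $\chi_{\mathcal C}=\prod_{\ell\in\mathcal C}(Y_\ell-p_\ell)/\{p_\ell(1-p_\ell)\}$.

**Lemma B.3.** *Let $U=\sum_{\mathcal C}\omega_{\mathcal C}\chi_{\mathcal C}$, where the sum is over nonempty sets of at most $C$ cells. Suppose that, for each vertex $u$, the sum of $|\omega_{\mathcal C}|$ over sets containing a cell attached to $u$ is at most $C$. If $\operatorname{Cov}(U,S)=0$, then*

$$
|\mathbb E[\psi(S)U]|\le CN^{-1/2}\qquad\text{for all }|\psi|\le1.
$$

*Proof.* The hypotheses give $\sum|\omega_{\mathcal C}|\le CN$ and $\sum_\ell\omega_{\{\ell\}}a_\ell=0$. Write $\Delta_\ell=\Delta_{a_\ell}$, and let $f_{\mathcal C}$ be $f$ with the cells in $\mathcal C$ deleted. Then

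$$
\mathbb E[\psi(S)\chi_{\mathcal C}]=\Big(\prod_{\ell\in\mathcal C}\Delta_\ell\Big)f_{\mathcal C}(0),\qquad f=\prod_{\ell\in\mathcal C}(1+p_\ell\Delta_\ell)f_{\mathcal C}.
$$

By Lemma B.2(i), up to an error $O(N^{-3/2})$, this expectation equals:

- $0$, if $|\mathcal C|\ge3$;
- $\Delta_\ell\Delta_{\ell'}f(0)$, if $\mathcal C=\{\ell,\ell'\}$;
- $\Delta_\ell f(0)-p_\ell\Delta_\ell^2f(0)$, if $\mathcal C=\{\ell\}$.

The errors sum to $O(N^{-1/2})$.

For a vertex set $\mathcal U$, let $\varrho(\mathcal U)$ be the maximum of $|\Delta_a\Delta_{a'}f(0)|$ over short vectors supported in $\mathcal U$. Fix a vertex $o$ and define $y^o_{u,k}=\Delta_{(\mathbf 1_u-\mathbf 1_o)\otimes e_k}f(0)$, where $e_k$ is the $k$-th unit vector.

If $\ell$ is attached to $(i,t)$, then $a_\ell$ is a signed sum of at most $2B$ vectors $(\mathbf 1_u-\mathbf 1_o)\otimes e_k$ with $u\in\{i,t\}$. The identity $\Delta_{a+a'}=\Delta_a+\Delta_{a'}+\Delta_a\Delta_{a'}$ therefore gives

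$$
\Delta_\ell f(0)=a_\ell'y^o+O(\varrho(\{i,t,o\})).
$$

The terms $a_\ell'y^o$ cancel when summed with weights $\omega_{\{\ell\}}$. Averaging over $o\in\mathcal V$, we obtain

$$
|\mathbb E[\psi(S)U]|\le CN^{-1/2}+\sum_{\mathcal U}\mu(\mathcal U)\varrho(\mathcal U).
$$

Here the $\mu(\mathcal U)$ are nonnegative weights on sets of at most four vertices, and the sets containing any given vertex have total weight at most $C$.

Choose such a set $\mathcal U_1$ with the largest $\varrho$, discard all sets that meet it, and repeat. The sets discarded at step $k$ contribute at most $4C\varrho(\mathcal U_k)$. The chosen sets are disjoint, so Lemma B.2(ii) gives $\sum_k\varrho(\mathcal U_k)\le CN^{-1/2}$. ∎

**Proof of Theorem 3.** By Lemma A.2, $h$ is of order $\sqrt{NT}/g$, and $Z$ is a sum of independent centred terms of size $O(1/N)$. Thus $Z$ is asymptotically standard normal with bounded fourth moment. It is an affine function of $S$, and by (2.2) it increases by $h$ when $S$ increases by $v$.

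For (i) and (ii), passing to subsequences leaves two cases. Either $h\to\infty$, or $N/g$ and $T/g$ are constant and $h$ has a finite positive limit.

*Part (ii).* Define $G$ with $\nu=\nu^*$, so that $G'(0)=\sqrt{\mathcal I}\,\mathbb E_0mZ$.

If $h\to\infty$, then (B.3) holds for some sequence $R\to\infty$. Cauchy's estimate gives $|G'(0)|\le C\sqrt{NT}e^{-cR}$. Hence $\operatorname{eff}(m)\to0$.

In the other case, choose fixed integers $k,l$ with $k/N-l/T=1/L$. For each fixed integer $j$, Lemma B.1 applied to $(jk,jl)$ gives $G(2\pi\mathrm ij/L)\to0$. In the static model,

$$
\mathbb E_0[me^{2\pi\mathrm ijZ/h}]=G(2\pi\mathrm ij/L)\,\mathbb E_0e^{2\pi\mathrm ijZ/h}\to0.
$$

The function $\mu_h=-\phi_h'/\phi_h$ is the conditional mean of $\mathcal Z$ given $\mathcal Z\bmod h$. It is smooth and $h$-periodic, and its Fourier series converges uniformly for $h$ in compact subsets of $(0,\infty)$. So $\mathbb E_0[m\mu_h(Z)]\to0$, and

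$$
\operatorname{eff}(m)\le\mathbb E_0\{Z-\mu_h(Z)\}^2+o(1)=\mathcal E(h)+o(1).
$$

*Part (i).* The first step is the usual completeness argument (Godambe, 1976; Lehmann and Romano, 2005, Chapter 4). If $m$ is exact, then

$$
\sum_s\mathbb E_0[m1\{S=s\}]e^{\vartheta's}=0
$$

for all small $\vartheta$ orthogonal to $v$. The entries of $v$ are coprime, so two of these exponentials coincide only if $s-s'\in\mathbb Zv$. Linear independence gives $\mathbb E_0(m\mid[S])=0$.

By the Cauchy–Schwarz inequality, the most efficient exact function is $Z-\mathbb E_0(Z\mid[S])$. It is proportional to the conditional score, and its efficiency is $\mathbb E_0\operatorname{Var}_0(Z\mid[S])$. If $h\to\infty$, part (ii) shows that this tends to zero, as required.

Now let $h$ be bounded, and fix an integer $k$. By (A.2), $kv$ is a sum of vectors $\pm(\mathbf 1_i-\mathbf 1_t)\otimes e_1$ in which each vertex occurs a bounded number of times. Introduce one auxiliary cell for each term, with success probability $1-\tau$. Give each panel cell the probability $p_\ell+\tau\omega_\ell$, where

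$$
\omega_\ell=kL\,p_\ell q_\ell X_\ell'\nu^*_\ell/\mathcal I=O(1/N).
$$

By Lemma A.2, the sum of $\omega_\ell a_\ell$ over the panel cells is $kv$. The mean of the enlarged sum $S$ is therefore constant in $\tau\in[0,1]$.

The derivative of $\mathbb E\psi(S)$ with respect to $\tau$ is $\mathbb E[\psi(S)U]$, where $U=\sum_\ell\dot p_\ell\chi_{\{\ell\}}$ and $\dot p_\ell$ is the derivative of the success probability. Lemma B.3 bounds it by $CN^{-1/2}$. Integrating over $\tau$ shows that the law of $S+kv$ under $\eta^0$ is within $CN^{-1/2}$, in total variation, of the law of $S$ under the probabilities $p_\ell+\omega_\ell$.

These probabilities differ by $O(N^{-2})$ from those at $\eta^0+kL\nu^*/\mathcal I$. The two product laws thus have squared Hellinger distance $O(N^{-2})$. The likelihood ratio of that parameter to $\eta^0$ is $\exp\{khZ-k^2h^2/2+O(1/N)\}$. Write $P$ for the mass function of $S$ under $\eta^0$. Replacing $k$ by $-k$, we conclude that

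$$
\frac{P(S+kv)}{P(S)}-\frac{\phi(Z+kh)}{\phi(Z)}\to0\quad\text{in probability}. \tag{B.5}
$$

Let $S+\mathcal Kv$ be a conditionally independent copy of $S$ given $[S]$. Then $h\mathcal K$ is a difference of two copies of $Z$, so $\mathbb E_0\mathcal K^4\le C$. Also,

$$
\mathbb P_0(\mathcal K=k\mid S)=\frac{P(S+kv)}{\sum_jP(S+jv)}.
$$

The moment bound makes the terms with large $|j|$ negligible in probability. By (B.5), this conditional probability is $\phi(Z+kh)/\phi_h(Z)+o_{\mathbb P}(1)$. Uniform integrability now gives

$$
\mathbb E_0\operatorname{Var}_0(Z\mid[S])=\frac{h^2}2\mathbb E_0\mathcal K^2=\frac{h^2}2\sum_kk^2\int\frac{\phi(z)\phi(z+kh)}{\phi_h(z)}\,dz+o(1)=\mathcal E(h)+o(1).
$$

*Part (iii).* Let $W_j^+$ and $W_j^-$ count all up and all down switches in collection $j$ of Section A.2. Define

$$
\beta^*=\sum_jw_j(H_{W_j^+}-H_{W_j^-}),\qquad\widetilde\beta=\mathbb E(\beta^*\mid S).
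$$

By sufficiency, $\widetilde\beta$ does not depend on $\eta$. Apply (A.3) conditionally on $W_j^++W_j^-$, which exceeds $cT$ except with probability $e^{-cT}$. This shows that each harmonic difference, and hence $\widetilde\beta$, has bias $O(e^{-cT})$.

Now work at $\eta^0$, and put $\mu_j^\pm=\mathbb E_0W_j^\pm$. These means are of order $N$, and their ratio is $e^{\beta_j}$. The logarithmic expansion of the harmonic numbers and Hoeffding's inequality give

$$
H_{W_j^+}-H_{W_j^-}=\beta_j+\frac{W_j^+}{\mu_j^+}-\frac{W_j^-}{\mu_j^-}+r_j,\qquad\mathbb E_0r_j^2\le CN^{-2}.
$$

The $r_j$ are independent and have exponentially small means. Hence $\sqrt{\mathcal I}(\beta^*-\beta_0)-U^*\to0$ in $L^2$, where

$$
U^*=\sqrt{\mathcal I}\sum_jw_j\Big(\frac{W_j^+}{\mu_j^+}-\frac{W_j^-}{\mu_j^-}\Big).
$$

This is a sum of independent centred terms of size $O(1/N)$, one for each switch. It has bounded fourth moment. Because the switches are disjoint, its expansion in the $\chi_{\mathcal C}$ satisfies the weight condition of Lemma B.3, as does that of $Z$.

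Turning a switch in collection $j$ from down to up adds $a^{(j)}$ to $S$. Using (A.1), (A.2) and Lemma A.2, we obtain

$$
\operatorname{Cov}_0(U^*,S)=\sqrt{\mathcal I}\sum_jw_ja^{(j)}=v/h=\operatorname{Cov}_0(Z,S).
$$

Lemma B.3 applied to $U^*-Z$ gives $\mathbb E_0|\mathbb E_0(U^*\mid S)-Z|\to0$. The bounded fourth moments give convergence in $L^2$, which proves (iii). ∎

## References

Arellano, M. and J. Hahn (2016). A likelihood-based approximate solution to the incidental parameter problem in dynamic nonlinear models with multiple effects. *Global Economic Review* 45.

Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics* 18.

Barvinok, A. and J. A. Hartigan (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures & Algorithms* 42.

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

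Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bonhomme, S., K. Dano and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Review of Economic Studies* 47.

Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. *Econometrics Journal* 20.

Dano, K., B. E. Honoré and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Fernández-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics* 192.

Godambe, V. P. (1976). Conditional likelihood and unconditional optimum estimating equations. *Biometrika* 63.

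Hahn, J. (1997). A note on the efficient semiparametric estimation of some exponential panel models. *Econometric Theory* 13.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Isaev, M. and B. D. McKay (2018). Complex martingales and asymptotic enumeration. *Random Structures & Algorithms* 52.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Leng, X., J. Mao and Y. Sun (2023). Debiased inference for dynamic nonlinear panels with multi-dimensional heterogeneities. arXiv:2305.03134.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

McDonald, D. R. (1979). On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications* 24.

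Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests*. Danish Institute for Educational Research.

Trefethen, L. N. and J. A. C. Weideman (2014). The exponentially convergent trapezoidal rule. *SIAM Review* 56.
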